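# Weakest convergence conditions, up to constant factors, for the componentwise secant method in $\ell_p$ norms

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the secant method for $N$ real equations with the usual componentwise divided difference, under Lipschitz and center-Lipschitz conditions on the Jacobian alone. For each $\ell_p$ norm and $N\ge16$ we find a semilocal convergence criterion that cannot be weakened by more than a factor depending on $p$: beyond that, the method can cycle. When both Lipschitz constants equal one, the admissible size of the initial data has order $1$ for $p<2$, $1/\log N$ for $p=2$, $N^{2/p-1}$ for $2<p<\infty$, and $\sqrt{\log\log N}/N$ for $p=\infty$. For a normalized absolute norm on sequences, a criterion independent of $N$ exists if and only if the norm has a lower $p$-estimate on intervals for some $p<2$. Such a criterion in the center-Lipschitz constant alone exists if and only if the norm is equivalent to that of $\ell_1$.

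*Keywords:* secant method; semilocal convergence; divided difference; center-Lipschitz condition; absolute norm; mesh independence

*MSC 2020:* 65H10, 65J15, 46B45

## 1. Introduction

Let $\mathcal X$ be $\mathbb R^N$ with unit vectors $e_j$ and coordinates $x(j)$. Its norm is always assumed *absolute and normalized*: $\|e_j\|=1$, and $\|x\|\le\|y\|$ whenever $|x(j)|\le|y(j)|$ for all $j$. We write $\overline U(w,R)$ for a closed ball and $P_I$ for the projection onto the coordinates in $I$. Our aim is to decide from initial data whether the secant method

$$x_{n+1}=x_n-\delta F(x_{n-1},x_n)^{-1}F(x_n),\qquad n=0,1,\dots,\tag{1.1}$$

finds a solution $x^\star$ of $F(x)=0$.

The Banach space theory of (1.1) starts from a hypothesis on $\delta F$. After a normalization of $F$, it reads

$$\|\delta F(x,y)-F'(z)\|\le K(\|x-z\|+\|y-z\|).\tag{1.2}$$

The classical criterion is $Kd+2\sqrt{K\eta}\le1$, where $d$ and $\eta$ bound $\|x_0-x_{-1}\|$ and the initial residual [15], [16]. Argyros [2] and Argyros and Hilout [3], [4] obtained further criteria by also using the center constant $K_0\le K$, for which (1.2) holds at $z=x_0$. No dimension occurs in these results.

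The examples in [4] use $\delta F(x,y)=\int_0^1F'(y+t(x-y))\,\mathrm dt$, which requires the derivative. The usual way to run (1.1) from values of $F$ is to take the *componentwise* divided difference [7], [14], [16]:

$$\begin{gathered}\delta F(x,y)e_j=\int_0^1\partial_jF(\zeta_j(t))\,\mathrm dt,\\ \zeta_j(t)=\bigl(y(1),\dots,y(j-1),\,x(j)+t(y(j)-x(j)),\,x(j+1),\dots,x(N)\bigr).\end{gathered}\tag{1.3}$$

If $x(j)\ne y(j)$, this column equals $(F(\zeta_j(1))-F(\zeta_j(0)))/(y(j)-x(j))$. We call the points $\zeta_j(0),\zeta_j(1)$ the *vertices* from $x$ to $y$. From now on $\delta F$ means (1.3).

We ask for the weakest convergence condition when, as in Kantorovich's theorem, the hypotheses concern only $F$. Let $0<L_0\le L$, $\eta,d>0$ and $\varrho=\max\{\eta,d\}$. The class $\mathcal C(L,L_0,\eta,d)$ consists of the triplets $(F,x_{-1},x_0)$ such that:

$(\mathcal H_1)$ $F\colon\mathcal D\to\mathbb R^N$ is continuously differentiable on an open convex set $\mathcal D\supseteq\overline U(x_0,6\varrho)$, and $A=F'(x_0)$ is invertible;

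$(\mathcal H_2)$ $\|x_0-x_{-1}\|\le d$ and $\|A^{-1}F(x_0)\|\le\eta$;

$(\mathcal H_3)$ for all $x,y\in\mathcal D$,
$$\|A^{-1}(F'(x)-F'(y))\|\le L\|x-y\|,\qquad\|A^{-1}(F'(x)-A)\|\le L_0\|x-x_0\|.$$

Newton's method converges on this class, in every norm and dimension, as soon as $L_0\eta$ is below an absolute constant [5], [8]. For the secant method the answer is different. Define

$$\Lambda_p=\begin{cases}\min\{L_0N^{1-1/p},\ L_0^{2-p}L^{p-1}\},&1\le p<2,\\[2pt] L\log\bigl(1+L_0\sqrt N/L\bigr),&p=2,\\[2pt] \min\{L_0N^{1-1/p},\ LN^{1-2/p}\},&2<p<\infty,\\[2pt] \min\{L_0N,\ LN/\sqrt{\log\log N}\},&p=\infty.\end{cases}\tag{1.4}$$

Our first main result, Theorem 3.7, concerns $\mathcal X=\ell_p^N$ with $N\ge16$. There are constants $c_p,C_p>0$ such that the secant method converges on the whole class if $\Lambda_p\varrho\le c_p$, and cycles for some member of the class if $\Lambda_p\varrho\ge C_p$. We do not determine the best values of $c_p$ and $C_p$.

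Formula (1.4) shows how much a small center-Lipschitz constant can achieve. It replaces $L$ completely for $p=1$ and enters through a geometric mean for $1<p<2$. For $p\ge2$ and fixed $L/L_0$, its advantage disappears as $N\to\infty$. Our second main result, Theorem 3.8, identifies all absolute norms that admit a dimension-free criterion, and all that admit one in terms of $L_0$ alone.

The closest earlier work is as follows. Ortega and Rheinboldt [14, Section 11.2] treat (1.3) as a consistent approximation in a fixed dimension. Estimating each column separately gives the factor $N^{1-1/p}$ in (1.4). For $p=2$ this appears in [6, Lemma 3.3], where (1.3) is called the Itoh–Abe discrete gradient. For quadratic $F$, (1.3) involves triangular truncation, whose logarithmic growth is classical [11] and is used for coordinate descent in [17].

Lemma 2.2 adapts the dyadic argument of Rademacher and Menshov, and the exponent $2$ plays the same role as in Young's integral [20]. Lemma 2.3 is a quantitative relative of theorems of Wells [19] and Hájek [9] on smooth functions on $c_0$. Its proof hides a marked leaf in a random tree, in the spirit of [13]. We know of no earlier determination of the convergence threshold of (1.1), (1.3) in terms of the norm and the dimension.

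Section 2 proves sufficient conditions, Section 3 proves their sharpness, and Section 4 gives examples. The letters $c,C$ denote positive absolute constants, and $c_p,C_p$ depend only on $p$. Their values may change from line to line.

## 2. Semilocal convergence analysis

Let $\kappa(L,L_0)$ be the supremum of $|\delta f(x,y)v|$ over $x,y,v\in\overline U(0,1)$ and over real functions $f$, of class $C^1$ near $\overline U(0,2)$, such that

$$\|f'(z)\|\le L_0\|z\|,\qquad\|f'(z)-f'(z')\|\le L\|z-z'\|\qquad\text{on }\overline U(0,2).\tag{2.1}$$

The definition makes sense because $\|\zeta_j(t)\|\le\|x\|+\|y\|$.

**Lemma 2.1.** *Assume $(\mathcal H_1)$ and $(\mathcal H_3)$. If $x,y\in\overline U(z,r)$ and $\overline U(z,2r)\subseteq\mathcal D$, then*
$$\|A^{-1}(\delta F(x,y)-F'(z))\|\le\kappa(L,L)\,r.$$
*For $z=x_0$, the constant $\kappa(L,L)$ can be replaced by $\kappa(L,L_0)$.*

*Proof.* Let $r>0$ and let $\ell$ be a functional of norm one. Apply the definition of $\kappa$ to $f(u)=r^{-2}\ell A^{-1}\bigl(F(z+ru)-rF'(z)u\bigr)$, and take the supremum over $\ell$. □

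We say that the norm has a *lower $p$-estimate* with constant $M\ge1$ if

$$\Bigl(\sum_l\|P_{I_l}x\|^p\Bigr)^{1/p}\le M\|x\|\tag{2.2}$$

for all $x$ and all disjoint intervals $I_l$ of indices. The $\ell_p$ norm has one with $M=1$.

**Lemma 2.2.** *If (2.2) holds with $1\le p<\infty$, then $\kappa(L,L_0)\le C_pM^2\Lambda_p$.*

*Proof.* Fix $f,x,y,v$ as in the definition of $\kappa$, and fix $t\in[0,1]$. Put $\zeta_j=\zeta_j(t)$ and $g_j=f'(\zeta_j)$, so that $\|g_j\|\le2L_0$. It suffices to bound $\Sigma=\sum_jg_j(e_j)v(j)$. For $p=1$ we have $|\Sigma|\le2ML_0$, so let $p>1$.

Let $V_j$ be the maximum of $\sum_l\|\zeta_{i_l}-\zeta_{i_{l-1}}\|^p$ over all chains $1\le i_0<\dots<i_s\le j$. For $i<j$,
$$\|\zeta_j-\zeta_i\|\le\|P_{[i,j]}(y-x)\|,\qquad V_i+\|\zeta_j-\zeta_i\|^p\le V_j.$$
The intervals $[i_{l-1},i_l]$ with $l$ of a given parity are disjoint. Hence $V_N\le2(2M)^p<(4M)^p$. The numbers $t_j=V_j/(4M)^p$ therefore form a non-decreasing sequence in $[0,1)$, and

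$$\|g_j-g_i\|\le4M\min\{L_0,\ L|t_j-t_i|^{1/p}\}.\tag{2.3}$$

Let $m=\lfloor\log_2N\rfloor$. For $0\le k\le m$, let $\pi_k(j)$ be the first index $i$ for which $t_i$ and $t_j$ lie in the same half-open dyadic interval of length $2^{-k}$. Put $\pi_{m+1}(j)=j$. Then
$$g_j=g_1+\sum_{k=0}^m\bigl(g_{\pi_{k+1}(j)}-g_{\pi_k(j)}\bigr).$$
The level sets of $\pi_{k+1}$ are at most $2^{k+1}$ intervals $I$, and $\pi_k$ is constant on each. By (2.2) and Hölder's inequality, $\sum_I\|P_Iv\|\le M2^{(k+1)(1-1/p)}$. Together with (2.3), this gives

$$|\Sigma|\le10M^2\sum_{k=0}^m\min\bigl\{L_02^{k(1-1/p)},\ L2^{k(1-2/p)}\bigr\}.$$

The first entry of the minimum is the smaller one exactly when $2^k\le(L/L_0)^p$, and it grows geometrically. The second entry decays geometrically for $p<2$, equals $L$ for $p=2$, and grows geometrically for $p>2$. In each case the sum is at most $C_p\Lambda_p$. □

The maximum norm needs a different argument.

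**Lemma 2.3.** *If $\mathcal X=\ell_\infty^N$ and $N\ge16$, then $\kappa(L,L_0)\le C\Lambda_\infty$.*

*Proof.* Fix $f,x,y,t$ as before. The points $\zeta_j=\zeta_j(t)$ now lie in the unit cube. We must bound $\Sigma=\sum_j|\partial_jf(\zeta_j)|$. Clearly $\Sigma\le NL_0$.

For the other bound, normalize so that $L=1$ and $f(0)=0$. Then $|f|\le2$ on $[-2,2]^N$. By adding dummy variables we may assume $N=2^m$. We may also assume $m\ge64$, since otherwise $\Sigma\le N$ suffices. Put
$$k=\lfloor\tfrac12\log_2m\rfloor\ge3,\qquad\tau=k^{-1/2}.$$
We shall prove $\Sigma\le13N/\sqrt k$.

Let $\epsilon_j=\pm1$ be the sign of $\partial_jf(\zeta_j)$. Let $J$ be uniform on $\{1,\dots,N\}$, let $\xi$ be an independent fair sign, and set $W=\zeta_J+\tau\epsilon_J\xi e_J$. Taylor's formula gives

$$\tau\Sigma/N\le\mathbb E\,\xi f(W)+\tau^2/2.\tag{2.4}$$

We move $W$ by a martingale with small steps to a point $Z$ that carries almost no information about $\xi$.

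*Construction of $Z$.* Let $\Theta_0=0,\Theta_1,\dots,\Theta_k$ be the fair random walk with steps $\pm1/k$, frozen after its first downward step. It is a martingale with values in $[-1/3,1]$, and $\mathbb P(\Theta_k=1)=2^{-k}$.

Attach a fair sign $\xi_j$ to each index $j$. Attach a fair coin and a copy of $\Theta$ to each dyadic interval of indices of length at least two. All these objects are independent. For each dyadic interval $I$ we define $J_I\in I$ and $Z_I\in\mathbb R^I$. For a singleton, put
$$J_{\{j\}}=j,\qquad Z_{\{j\}}=\zeta_j(j)+\tau\epsilon_j\xi_j.$$
If $I$ has left half $I'$ and right half $I''$, use the coin and the walk attached to $I$ to put

$$\begin{aligned}&\text{heads:}&J_I&=J_{I'},&Z_I&=\bigl(Z_{I'},\ x|_{I''}+\Theta_k(Z_{I''}-x|_{I''})\bigr),\\&\text{tails:}&J_I&=J_{I''},&Z_I&=\bigl(y|_{I'}+\Theta_k(Z_{I'}-y|_{I'}),\ Z_{I''}\bigr).\end{aligned}$$

If $|a|\le1$, $|b|\le2$ and $\theta\in[-1/3,1]$, then $|a+\theta(b-a)|\le2$. Thus $\|Z_I\|\le2$ for all $I$. Put $\xi_I=\xi_{J_I}$, and let $(J,\xi,Z)$ be the triple belonging to the full interval. The pair $(J,\xi)$ has the law required in (2.4).

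*Comparison of $Z$ with $W$.* The complement of an index $j$ is the union of the $m$ siblings $S$ of the proper dyadic intervals containing $j$. Condition on $J=j$, on $\xi$, and on these $Z_S$. The walks $\Theta^S$ attached to the parents of the intervals $S$ are independent of this conditioning. Define
$$W_i(j)=W(j),\qquad W_i|_S=\zeta_j|_S+\Theta_i^S(Z_S-\zeta_j|_S).$$
Then $W_0=W$ and $W_k=Z$. The sequence $(W_i)$ is a martingale in $[-2,2]^N$ whose increments have norm at most $3/k$. In Taylor's formula for each increment, the linear term has mean zero. Therefore

$$|\mathbb E\,\xi(f(Z)-f(W))|\le k\cdot\tfrac12(3/k)^2=\frac9{2k}.\tag{2.5}$$

*Loss of information.* Put $u_I=\mathbb E(\xi_I\mid Z_I)$ and $a_I=\mathbb Eu_I^2\le1$. Condition $\xi_I$ on $Z_{I'}$, $Z_{I''}$ and $\Theta_k$, and also on the coin of $I$ in the event $\Theta_k\ne1$. These data determine $Z_I$, because $Z_I=(Z_{I'},Z_{I''})$ for either outcome of the coin when $\Theta_k=1$.

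The resulting conditional expectation is $(u_{I'}+u_{I''})/2$ if $\Theta_k=1$. Otherwise it is $u_{I'}$ or $u_{I''}$, according to the coin. Since $u_{I'}$ and $u_{I''}$ are independent with mean zero, Jensen's inequality gives
$$a_I\le2^{-k}\frac{a_{I'}+a_{I''}}4+(1-2^{-k})\frac{a_{I'}+a_{I''}}2=(1-2^{-k-1})\frac{a_{I'}+a_{I''}}2.$$
Iterating over the $m$ levels and using $k\le2^k\le\sqrt m$, we obtain

$$|\mathbb E\,\xi f(Z)|\le2(1-2^{-k-1})^{m/2}\le2e^{-\sqrt m/4}\le8/k.\tag{2.6}$$

Now (2.4)–(2.6) give $\tau\Sigma/N\le13/k$, as required. □

These estimates enter the convergence proof through the center constant only, as for Newton's method in [8].

**Theorem 2.4.** *Let $(F,x_{-1},x_0)\in\mathcal C(L,L_0,\eta,d)$ and $\kappa(L,L_0)\varrho\le1/12$. Then (1.1) is well defined, $x_n\in\overline U(x_0,2\eta)$ for $n\ge0$, and $x_n$ converges to the only zero $x^\star$ of $F$ in $\overline U(x_0,2\varrho)$. For $n\ge1$, the errors $\varepsilon_n=\|x_n-x^\star\|$ satisfy*

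$$\varepsilon_n\le2\eta(2/5)^n,\qquad\varepsilon_{n+1}\le3\kappa(L,L)\,\varepsilon_n\varepsilon_{n-1}.\tag{2.7}$$

*In particular, the $R$-order is at least $(1+\sqrt5)/2$.*

*Proof.* Replace $F$ by $A^{-1}F$. Lemma 2.1 gives $\|\delta F(x,y)-I\|\le1/6$ for $x,y\in\overline U(x_0,2\varrho)$. The same bound holds for $F'(x)=\delta F(x,x)$, and hence for the mean $\mathcal M(x,y)$ of $F'$ over the segment from $x$ to $y$. All these operators have inverses of norm at most $6/5$. In particular, $F$ is injective on this ball.

Write $B_n=\delta F(x_{n-1},x_n)$. We have $\|x_1-x_0\|\le6\eta/5$ and
$$F(x_{n+1})=(\mathcal M(x_n,x_{n+1})-B_n)(x_{n+1}-x_n).$$
By induction, $\|x_{n+1}-x_n\|\le\frac65\eta(2/5)^n$, and these bounds sum to $2\eta$. So the iterates stay in $\overline U(x_0,2\eta)$ and converge to a zero $x^\star$.

Next,
$$x_{n+1}-x^\star=B_n^{-1}(B_n-\mathcal M(x^\star,x_n))(x_n-x^\star).$$
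This gives $\varepsilon_{n+1}\le\frac25\varepsilon_n$. For $n\ge1$, Lemma 2.1 with $z=x^\star$ and $r=\varepsilon_{n-1}\le2\eta$ shows that both $B_n$ and $\mathcal M(x^\star,x_n)$ are within $\kappa(L,L)\varepsilon_{n-1}$ of $F'(x^\star)$. This proves (2.7). □

## 3. Sharpness of the convergence conditions

Fix a $C^\infty$ function $\chi\colon\mathbb R\to[0,1]$ that equals $1$ on $[-1/8,1/8]$ and vanishes outside $(-1/4,1/4)$. We first show how a large divided difference produces a cycle.

**Definition 3.1.** Let $\gamma>0$. A *$\gamma$-obstruction* on an interval $I$ of indices consists of vectors $h,v\in\mathbb R^I$ of norm at most one and a function $f\in C^\infty(\mathbb R^I)$ such that
$$|f|\le L_0,\quad\|f'\|\le L_0,\quad\|f''\|\le L,\quad f(0)=f(h)=0,\quad\delta f(0,h)v\ge\gamma.$$

**Lemma 3.2.** *There is an absolute constant $C$ with the following property. Suppose that two disjoint intervals in $\{2,\dots,N-1\}$ carry $\gamma$-obstructions, and that $\gamma\varrho\ge C$. Then there is $(F,x_{-1},x_0)\in\mathcal C(L,L_0,\eta,d)$ for which (1.1) is well defined and $(x_n)_{n\ge0}$ has least period four. The map $F$ is $C^\infty$ on $\mathbb R^N$, has a zero, and satisfies $\sup\|F'-I\|\le CL_0/\gamma$.*

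*Proof.* Let the obstructions be $(f^i,h^i,v^i)$, $i=1,2$, with coordinate projections $P_i$. Put $a=h^1+v^2$, $b=v^1+h^2$, and
$$y_0=0,\qquad y_1=a,\qquad y_2=a+b,\qquad y_3=b.$$
Indices are read modulo four, and $\sigma_k\in\{0,1,2,3\}$ is the residue of $k$. Define
$$\begin{aligned}g_1(x)&=f^1(P_1(x-y_0)),&g_2(x)&=-f^2(P_2(x-y_1)),\\g_3(x)&=f^1(P_1(y_2-x)),&g_0(x)&=-f^2(P_2(y_3-x)).\end{aligned}$$
In all four cases, $g_k(y_{k-1})=g_k(y_k)=0$ and $\delta g_k(y_{k-1},y_k)(y_{k+1}-y_k)\ge\gamma$.

The first and last coordinates serve as switches. Set
$$w_k=y_k+\sigma_k(e_1+e_N),\qquad f_k(x)=\chi(x(1)-\sigma_k)\,\chi(x(N)-\sigma_{k-1})\,g_k(x).$$
Then $\|f_k'\|\le CL_0$ and $\|f_k''\|\le CL$. The points $w_k$ lie in the hyperplane $H=\{x(1)=x(N)\}$, and

$$f_k(x)=0\quad\text{whenever }|x(1)-x(N)|\le1/2.\tag{3.1}$$

Put $\varphi_k=\delta f_k(w_{k-1},w_k)$ and $\gamma_k=\varphi_k(w_{k+1}-w_k)$. The first and last entries of $\varphi_k$ vanish, and the others are those of $\delta g_k(y_{k-1},y_k)$. Thus $\gamma_k\ge\gamma$.

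Keep the functions $f_k$ fixed and perturb coordinates $2,\dots,N-1$ of the $w_k$ slightly. Since (1.3) is continuous in $(x,y)$, we can arrange that consecutive points differ in every coordinate, that $\|w_k-w_l\|\le11$, and that the recomputed $\gamma_k$ are at least $\gamma/2$.

At a vertex from $w_{k-1}$ to $w_k$, the pair $(x(1),x(N))$ is $(\sigma_{k-1},\sigma_{k-1})$, $(\sigma_k,\sigma_{k-1})$ or $(\sigma_k,\sigma_k)$. Hence $\delta f_l(w_{k-1},w_k)=0$ for $l\ne k$.

For $z\in H$ within distance one of $w_0$ or $w_1$, define
$$\Phi(x)=x-z+\sum_{k=0}^3\gamma_k^{-1}f_k(x)(z-w_{k+1}).$$
Then $\Phi(z)=0$, $\Phi(w_k)=w_k-z$, and
$$B_k:=\delta\Phi(w_{k-1},w_k)=I+\gamma_k^{-1}(z-w_{k+1})\varphi_k.$$
Consequently
$$B_k(w_{k+1}-w_k)=-\Phi(w_k),\qquad\det B_k=\varphi_k(z-w_k)/\gamma_k.$$
Each $\varphi_k$ is non-constant on $H$, so the four determinants are non-zero for a dense set of $z\in H$. For such $z$, the points $w_k$ form a cycle of the secant method.

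We have $\|\Phi'-I\|\le CL_0/\gamma$ and $\|\Phi''\|\le CL/\gamma$. By (3.1), $\Phi'=I$ on $\overline U(w_0,1/4)$. Put $F(x)=t\Phi(x/t)$ and $x_0=tw_0$, where $t=C_1/\gamma$. For a large enough absolute constant $C_1$, condition $(\mathcal H_3)$ holds even with $L/2$ and $L_0/2$. Suppose that $\varrho\ge12t$. It remains to secure $(\mathcal H_2)$.

If $d\ge12t$, take $x_{-1}=tw_3$ and choose $z$ within $\min\{1,\eta/t\}$ of $w_0$.

If $\eta\ge12t$, fix $0<\tau<1/2$ with $11t\tau\le d$. Put $w'=w_0+\tau(w_1-w_0)$ and $x_{-1}=tw'$. Choose a $C^\infty$ function $\theta$ with compact support in $(0,1)$ and $\theta(\tau)=1$, and add $\tau\theta(x(1))(z-w_1)$ to $\Phi$. This term vanishes near every vertex of the cycle. Its first two derivatives tend to zero uniformly as $z\to w_1$. So for $z$ close to $w_1$, the cycle, the zero, the bound on $F'-I$ and $(\mathcal H_3)$ all persist. By (3.1),
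$$\delta\Phi(w',w_0)u=u+u(1)(z-w_1).$$
This operator is invertible and maps $w_1-w_0$ to $-\Phi(w_0)$. Thus $x_1=tw_1$, and the iterates follow the cycle. Finally, $\|F(x_0)\|\le12t\le\eta$. □

We now construct obstructions. Given $\lambda_1,\dots,\lambda_m>0$, put $z_i=(\lambda_1,\dots,\lambda_i,0,\dots,0)\in\mathbb R^m$ for $0\le i\le m$. Call $\phi\in C^\infty(\ell_r^m)$ *admissible* if
$$|\phi|\le L_0,\qquad\|\phi'\|\le L_0,\qquad\|\phi''\|\le L,\qquad\phi(z_0)=\phi(z_m)=0.$$
Its variation is $V(\phi)=\sum_i|\phi(z_i)-\phi(z_{i-1})|$.

By *blocks* we mean unit vectors $b_1,\dots,b_m\in\mathcal X$ supported in successive disjoint intervals $I_1,\dots,I_m$. Choose functionals $b_i^*=b_i^*P_{I_i}$ of norm one with $b_i^*(b_i)=1$, and set $Tx=(b_i^*(x))_i\in\ell_r^m$. We always have $\|T\|\le m^{1/r}$. A lower $r$-estimate with constant $M$ gives $\|T\|\le M$.

**Lemma 3.3.** *Let $\phi$ be admissible, $\|T\|\le M$ and $\|\sum_i\lambda_ib_i\|\le2$. If $V(\phi)>0$, every interval containing $I_1,\dots,I_m$ carries a $\gamma$-obstruction with $\gamma=V(\phi)/(4M^2)$.*

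*Proof.* Take $f(x)=(2M)^{-2}\phi(2Tx)$, $h=\frac12\sum_i\lambda_ib_i$ and $v=\frac12\sum_i\epsilon_i\lambda_ib_i$, where $\epsilon_i=\pm1$. Telescoping over $I_i$ gives
$$\delta f(0,h)P_{I_i}h=(2M)^{-2}(\phi(z_i)-\phi(z_{i-1})).$$
Choose $\epsilon_i$ to be the sign of this number. □

For an even integer $r\ge2$, put $\psi(x)=\chi(\|x\|_r/2)$. This $C^\infty$ function equals $1$ for $\|x\|_r\le1/4$ and $0$ for $\|x\|_r\ge1/2$. The second derivative of the $\ell_r$ norm at $x$ has norm at most $(r-1)/\|x\|_r$. Hence $\|\psi'\|\le C$ and $\|\psi''\|\le Cr$.

**Lemma 3.4.** *Let $r\ge2$ be even, and let $\lambda_i\in\{1,\frac12,\frac14,\dots\}$, with each value occurring an even number of times. Then there is an admissible $\phi$ with*
$$V(\phi)\ge c\sum_i\lambda_i\min\{L_0,\ L\lambda_i/r\}.$$

*Proof.* Let $Q_k$ be the projection onto the coordinates $i$ with $\lambda_i\ge2^{-k}$. Let $\nu_k(i)\in\{0,1\}$ be the parity of the number of $l\le i$ with $\lambda_l=2^{-k}$. It is determined by $Q_kz_i$. Put
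$$Y_k=\{Q_kz_i:\nu_k(i)=1\},\qquad\phi_k(x)=\sum_{z\in Y_k}\psi(2^k(Q_kx-z)).$$
Distinct points $Q_kz_i$ are at least $2^{-k}$ apart. So at most one summand is non-zero at any point, and $\phi_k(x)=\nu_k(i)$ when $\|Q_k(x-z_i)\|_r\le2^{-k-2}$.

If $\phi_k'(x)$ or $\phi_k''(x)$ is non-zero, then $\|Q_k(x-z_i)\|_r<2^{-k-1}$ for some $i$. For every $l<k$ this implies $\|Q_l(x-z_i)\|_r<2^{-l-2}$, so $\phi_l$ is constant near $x$. At each point, therefore, at most one $k$ contributes to the first two derivatives of
$$\phi=c\sum_{k\ge0}2^{-k}\min\{L_0,\ L2^{-k}/r\}\,\phi_k.$$
For small $c$ this function is admissible. From $z_{i-1}$ to $z_i$, only the parity with $2^{-k}=\lambda_i$ changes, which gives the stated variation. □

For $u,w\in\mathbb R^s$, let

$$q(u,w)=\sum_{i\ne j}\frac{u(i)w(j)}{j-i},\qquad H_i=\sum_{l=1}^i\frac1l,\qquad\mathbf 1=(1,\dots,1).\tag{3.2}$$

Then $q(\mathbf 1,\mathbf 1)=0$, and Hilbert's inequality [10] states that $|q(u,w)|\le\pi\|u\|_2\|w\|_2$.

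**Lemma 3.5.** *Let $s\ge2$ and $\nu\ge(L/L_0)^2$ be integers. Put $r=2$, $m=2s\nu$ and $\lambda_i=m^{-1/2}$. Then there is an admissible $\phi$ with $V(\phi)\ge cL\log s$.*

*Proof.* Order the variables of $q$ as $u(1),w(1),\dots,u(s),w(s)$, and change them successively from $0$ to $1$. The increments of $q$ at $u(i)$ and $w(i)$ are $-H_{i-1}$ and $H_{i-1}$.

Split the $m$ coordinates into consecutive groups $G_1,\dots,G_\nu$ of length $2s$. Put $\epsilon=\nu^{-1/2}$, $a_l=z_{2s(l-1)}$ and
$$\phi(x)=cL\sum_{l=1}^\nu\psi\Bigl(\frac{x-a_l}{4\epsilon}\Bigr)q(x|_{G_l}).$$
On the support of the $l$th term we have $\|x-a_l\|_2\le2\epsilon$, and hence $\|x|_{G_l}\|_2\le2\epsilon$. Since $\|a_l-a_{l'}\|_2=\epsilon\sqrt{|l-l'|}$, at most $17$ supports meet at a point. For small $c$ it follows that $|\phi|,\|\phi'\|\le L\epsilon\le L_0$ and $\|\phi''\|\le L$.

At $z_i$ with $2s(l-1)\le i\le2sl$, the $l$th cutoff equals one and $q$ vanishes on every other group. Thus $\phi(z_0)=\phi(z_m)=0$ and $V(\phi)=cLs^{-1}\sum_{i=1}^sH_{i-1}$, which has the required order. □

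**Lemma 3.6.** *For $m\ge3$, the space $\ell_\infty^{2m}$ carries a $\gamma$-obstruction with*
$$\gamma\ge cm\min\{L_0,\ L/\sqrt{\log\log m}\}.$$

*Proof.* Take $\lambda_i=1$ in the definition of $z_j$. Let $s=\lceil\log_2m\rceil$ and $\beta=16\log(s+1)$. For $u\in\mathbb R^m$, $1\le j\le m$ and $0\le i\le s$, define
$$a_{ji}(u)=2^{-i}\sum_{\substack{1\le l\le m\\ j-2^i<l\le j+2^i}}(u(l)-z_j(l))^2,\qquad S_j=\frac1\beta\log\Bigl(\frac1{s+1}\sum_{i=0}^se^{\beta a_{ji}}\Bigr),$$
and put $\phi_j=\chi(4S_j)$. Then $\phi_j(z_j)=1$. Since $S_j\ge\max_ia_{ji}-1/16$, all $a_{ji}$ are at most $1/8$ on the support of $\phi_j$.

These supports are disjoint. Indeed, for $j<k$ choose $i$ with $2^{i-1}<k-j\le2^i$. The indices in $(j,k]$ occur in both $a_{ji}$ and $a_{ki}$, and $u(l)^2+(u(l)-1)^2\ge1/2$. Hence $a_{ji}+a_{ki}>1/4$.

On the support of $\phi_j$, the Cauchy–Schwarz inequality gives $\|a_{ji}'\|\le2\sqrt{2a_{ji}}\le1$. Also $\|a_{ji}''\|\le4$. With weights proportional to $e^{\beta a_{ji}}$, the derivative $S_j'$ is the mean of the $a_{ji}'$, and $S_j''$ is the mean of the $a_{ji}''$ plus $\beta$ times the covariance of the $a_{ji}'$. Therefore $\|\phi_j'\|\le C$ and $\|\phi_j''\|\le C\beta$.

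Order the $2m$ coordinates as $u(1),w(1),\dots,u(m),w(m)$. Let $\tau=\min\{L_0/L,\beta^{-1/2}\}$ and
$$f(u,w)=cL\tau^2\sum_{j=1}^m\phi_j(u)\sin(w(j)/\tau).$$
For small $c$, the disjointness of the supports gives $|f|,\|f'\|\le L\tau\le L_0$ and $\|f''\|\le L$. Let $h$ have $(u,w)=(\mathbf 1,0)$, and let $v$ have $(u,w)=(0,\mathbf 1)$. Then $f(0)=f(h)=0$ and
$$\delta f(0,h)v=\sum_j\frac{\partial f}{\partial w(j)}(z_j,0)=cL\tau m.$$
Since $\beta\le C\log\log m$, the lemma follows. □

We can now prove the main results.

**Theorem 3.7.** *For each $1\le p\le\infty$ there are $c_p,C_p>0$ such that the following holds in $\ell_p^N$ for all $N\ge16$, $0<L_0\le L$ and $\eta,d>0$.*

(a) *If $\Lambda_p\max\{\eta,d\}\le c_p$, the conclusions of Theorem 2.4 hold for every triplet in $\mathcal C(L,L_0,\eta,d)$.*

(b) *If $\Lambda_p\max\{\eta,d\}\ge C_p$, this class contains a triplet whose secant iterates are well defined and have least period four from $x_0$ on. The map $F$ can be chosen $C^\infty$ on $\mathbb R^N$, with a zero and with $\sup\|F'-I\|\le C_pL_0/\Lambda_p$.*

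*Proof.* Part (a) follows from Lemmas 2.2 and 2.3 and Theorem 2.4.

For (b), put $N'=\lfloor(N-2)/2\rfloor\ge N/3$. By Lemma 3.2, it suffices to find an obstruction with $\gamma\ge c_p\Lambda_p$ on at most $N'$ consecutive coordinates. For $p=\infty$, use Lemma 3.6 with $m=\lfloor N'/2\rfloor$.

Let $p<\infty$, and let $r$ be the least even integer with $r\ge p$. Use unit coordinate vectors as blocks, so that $\|T\|=1$. For even $m\le N'$, let every $\lambda_i$ be the least power of two that is at least $m^{-1/p}$. Lemmas 3.3 and 3.4 give
$$\gamma\ge c_p\min\{L_0m^{1-1/p},\ Lm^{1-2/p}\}.$$
For $p>2$, the largest available $m$ gives the result.

For $p\le2$, put $Q=L/L_0$ and take the largest even $m\le\min\{N',2Q^p\}$. Then
$$\gamma\ge c_pL_0\min\{N,Q^p\}^{1-1/p}.$$
This is the required bound if $p<2$, and also if $p=2$ and $N\le100Q^2$.

Finally, let $p=2$ and $N>100Q^2$. Apply Lemmas 3.3 and 3.5 with $\nu=\lceil Q^2\rceil$ and $s=\lfloor N'/(2\nu)\rfloor$. Since $s\ge N/(24Q^2)>4$, we have $L\log s\ge c\Lambda_2$. □

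**Theorem 3.8.** *Consider a normalized absolute norm on the finitely supported real sequences, and give each $\mathbb R^N$ the restriction of this norm.*

(a) *The following are equivalent:*

- *there is $h_0>0$ such that, for all $N$, the secant method converges on $\mathcal C(L,L_0,\eta,d)$ whenever $L\varrho\le h_0$;*
- *the norm has a lower $p$-estimate (2.2) for some $1\le p<2$.*

(b) *The following are equivalent:*

- *there is $h_0>0$ such that, for all $N$ and all $L\ge L_0$, the secant method converges on $\mathcal C(L,L_0,\eta,d)$ whenever $L_0\varrho\le h_0$;*
- *the norm is equivalent to the $\ell_1$ norm.*

*Proof.* In both parts, the condition on the norm is sufficient by Lemma 2.2 and Theorem 2.4.

For necessity, note that deleting finitely many initial coordinates does not affect either condition on the norm. We show that, when the condition fails, every such tail carries $\gamma$-obstructions with arbitrarily large $\gamma$. Two of them can then be placed on disjoint intervals, and Lemma 3.2 with $\eta=d=h_0$ excludes any proposed $h_0$.

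(a) Take $L=L_0=1$, and work in a tail with no lower $p$-estimate for any $p<2$. Let $\alpha(m)$ be the infimum of $\|b_1+\dots+b_m\|$ over blocks in this tail. We use a standard argument from Banach lattice theory; compare [12, Section 1.f].

The function $\alpha$ is non-decreasing, and grouping blocks gives $\alpha(mm')\ge\alpha(m)\alpha(m')$. Suppose that $\alpha(m_0)\ge m_0^{1/s}$ for some $m_0\ge2$. Then $\alpha(m)\ge(m/m_0)^{1/s}$ for all $m$. For disjoint intervals $I_l$, the $m$th largest of the numbers $\|P_{I_l}x\|$ is therefore at most $(m_0/m)^{1/s}\|x\|$. This gives a lower $p$-estimate for every $p>s$.

It follows that $\alpha(m)\le\sqrt m$ for all $m$. There are three cases.

*Case 1: a lower $2$-estimate holds, with constant $M$.* Choose $m=2s$ blocks with $\|\sum b_i\|\le2\sqrt m$. Lemmas 3.3 and 3.5, with $\nu=1$, give $\gamma\ge cM^{-2}\log s$. Here $s$ is arbitrary.

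*Case 2: no lower $2$-estimate holds, but a lower $4$-estimate holds with constant $M$.* There are blocks and positive coefficients with $\|\sum\lambda_ib_i\|\le1$ and with $\sum\lambda_i^2$ arbitrarily large. Round each $\lambda_i$ down to a power of two, and discard at most one coefficient of each size to make all multiplicities even. The sum of squares loses at most a factor $4$ and then an amount $4/3$. Lemmas 3.3 and 3.4, with $r=4$, give $\gamma\ge cM^{-2}\sum\lambda_i^2$.

*Case 3: no lower $4$-estimate holds.* The argument above gives $\alpha(m)\le m^{1/4}$. Choose $m=16^k$ blocks with $\|\sum b_i\|\le2^{k+1}$, and take $\lambda_i=2^{-k}$ and $r=4k$. Then $\|T\|\le m^{1/r}=2$. Lemmas 3.3 and 3.4 give $\gamma\ge c4^k/k$.

(b) Take $L_0=1$. If the norm is not equivalent to that of $\ell_1$, every tail contains vectors $\sum_{i=1}^m\lambda_ie_{j_i}$ of norm at most one with $\lambda_i>0$ and $\sum\lambda_i$ arbitrarily large. Round and discard coefficients as in Case 2; the sum remains arbitrarily large. Take an even $r\ge\log_2m$, so that $\|T\|\le2$. For every $L\ge r/\min_i\lambda_i$, Lemmas 3.3 and 3.4 give $\gamma\ge c\sum\lambda_i$. A sufficiently large $L$ serves for both obstructions. □

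**Remark 3.9.** (a) Theorems 2.4 and 3.7(b) together show that $\kappa(L,L_0)\ge c_p\Lambda_p$ in $\ell_p^N$ for $N\ge16$. So Lemmas 2.2 and 2.3 are sharp in these spaces, up to a factor depending on $p$.

(b) Suppose that $p\ge2$, that $L/L_0$ is fixed and that $N$ is large. The maps in Theorem 3.7(b) then satisfy $\|F'-I\|\le1/4$ everywhere. Newton's method reduces the error by a factor of at most $2/3$ at each step, so it converges from every starting point.

(c) Both theorems also hold for the symmetric divided difference $\frac12(\delta F(x,y)+\delta F(y,x))$ of [7]. The upper bounds carry over by averaging. In Lemma 3.2, all $f_l$ vanish at the vertices from $w_k$ back to $w_{k-1}$, so it suffices to double the sum in the definition of $\Phi$.

## 4. Examples

**Example 4.1 (a quadratic system).** The loss with dimension already occurs when one fixed quadratic integral equation is discretized. For $k$ modulo $5$, consider
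$$u_{k+1}(\cdot)=\mathrm{p.v.}\int_0^1\!\!\int_0^1\frac{(u_{k-1}+u_{k-2})(\sigma)\,u_k(\sigma')}{\sigma'-\sigma}\,\mathrm d\sigma\,\mathrm d\sigma'.$$
The midpoint rule with $s\ge2$ nodes, omitting the diagonal, gives
$$F_{k+1}(x)=u_{k+1}-s^{-1}q(u_{k-1}+u_{k-2},u_k)\mathbf 1,\qquad x=(u_0,\dots,u_4)\in(\mathbb R^s)^5.$$
Order the unknowns node by node. Use the maximum norm, or the mesh norm $s^{-1/p}\|x\|_p$ with $p\ge2$. Then $F(0)=0$, $F'(0)=I$, and Hilbert's inequality gives $\|F''\|\le4\pi$. Newton's method converges whenever it starts at distance less than $2/(3\|F''\|)$ from such a zero [18]. Thus it converges for $\|x_0\|<1/(6\pi)$ on every mesh.

Let $E$ be the five-dimensional subspace on which each $u_k$ is constant, with its natural basis $E_0,\dots,E_4$. On $E$, the map $F$ is the identity. For $x,y,v\in E$ and $h=y-x$, formula (1.3) and the identity $\sum_{i=1}^sH_{i-1}=s(H_s-1)$ give
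$$(\delta F(x,y)v)_{k+1}=v_{k+1}-(H_s-1)\bigl[(h_{k-1}+h_{k-2})v_k-h_k(v_{k-1}+v_{k-2})\bigr].$$
Put $t=1/(H_s-1)$, $x_{-1}=tE_4$ and $x_0=tE_0$. On $E$, the operator $B=\delta F(x_{-1},x_0)$ is
$$Bv=(v_0-v_2-v_3,\ \ v_0+v_1+v_3+v_4,\ \ v_2,\ \ v_3-v_2,\ \ v_4).$$
This map has determinant one. Since $B-I$ has range in $E$, the operator $B$ is invertible on the whole space. Moreover, $B(E_1-E_0)=-E_0$, so $x_1=tE_1$. By cyclic symmetry, $x_n=tE_{n\bmod5}$ for all $n$.

The secant method therefore has a cycle at distance $1/(H_s-1)\sim1/\log s$ from the solution. It has no mesh-independent ball of convergence for this problem, in contrast with the behavior of Newton's method studied in [1].

**Example 4.2 (entrywise bounds).** Additional structure can remove the loss. Let $\mathcal D$ be a box, and suppose that
$$|\partial_jF_i(u)-\partial_jF_i(v)|\le a_{ij}\|u-v\|_\infty,\qquad\max_i\sum_ja_{ij}\le a.$$
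Then (1.3) gives directly
$$\|\delta F(x,y)-F'(z)\|_\infty\le a\max\{\|x-z\|_\infty,\|y-z\|_\infty\}.$$
Midpoint discretizations of the polynomial integral equations with bounded kernels in [4, Examples 3.3 and 3.4] satisfy this hypothesis on uniformly bounded boxes, with $a$ independent of $N$. Theorem 3.7 shows that a Lipschitz bound in the operator norm cannot replace the entrywise bounds here.

## Conclusion

For the componentwise secant method in $\ell_p^N$, $N\ge16$, under Lipschitz and center-Lipschitz conditions on the Jacobian, the criterion $\Lambda_p\max\{\eta,d\}\le c_p$ is the weakest possible up to a factor depending on $p$. Among normalized absolute norms, a Kantorovich theorem uniform in the dimension holds exactly for those with a lower $p$-estimate for some $p<2$. The Euclidean and maximum norms are not among them. The center-Lipschitz constant alone suffices, uniformly in the dimension, exactly for the norms equivalent to that of $\ell_1$.
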